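\documentclass[a4paper,10pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hr}{\mathcal{H}_\rho}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\St}{\mathrm{St}(\mathcal{X},d)}

\title{\Large\bf A short proof that conditional optimal transport\\ factors through sufficient reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
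Zeng and Bura proved that quadratic conditional optimal transport from a product source on separable Hilbert spaces has a Borel velocity before the terminal time, and that both the map and the velocity factor through a sufficient reduction of the covariate. We give a short proof under the same hypotheses. A single explicit Borel function of time, target law and position supplies the map, the velocity and the inverse of the interpolation. Factorisation follows by substituting the conditional law into this function. The proof needs no measurable selection theorem, no Lusin--Souslin theorem and no earlier result on conditional transport. We also derive their Euclidean and fixed-projection consistency theorems from one identification argument, in which the fundamental theorem of calculus replaces the uniqueness theory of the Gaussian continuity equation.
\end{abstract}

\section{Introduction}

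In sufficient dimension reduction (SDR), a representation $R(X)$ of a covariate $X$ is called sufficient for a response $Y_1$ when
\[
    Y_1\indep X\mid R(X).
\]
The linear case goes back to \citet{Li1991}, and \citet{Lee2013} give a general formulation through $\sigma$-algebras. Conditional optimal transport (COT) describes the law of $Y_1$ given $X$ by the optimal map that carries a fixed reference law $\rho$ to it \citep{Carlier2016,Hosseini2025}. Its dynamic form was developed by \citet{Chemseddine2025} in Euclidean spaces and by \citet{Kerrigan2024} in Hilbert spaces; the latter obtain a velocity from the Monge map when that map is injective.

\citet{ZB2026} connect the two subjects in a method called SDR-COT. Their main theoretical result has two parts. The Monge interpolation has a jointly Borel velocity for $t<1$, with no injectivity assumption (their Theorem~3.1). Moreover, the map and the velocity depend on $x$ only through $R(x)$ (their Propositions~4.3 and~4.4). Their proof starts from the conditional Monge theorem of \citet{Hosseini2025}, makes a measurable selection of optimal couplings, and inverts the interpolation by the Lusin--Souslin theorem. It then solves a second COT problem over the reduced covariate and matches the two solutions by uniqueness.

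Our contribution is twofold. The first is a direct proof of both parts. We take the target law $\nu$ as the parameter and construct one Borel field $U(t,\nu,z)$ for ordinary transport from $\rho$ to $\nu$. For $t>0$, it is the limit of the mean displacement of the particles that lie near $z$ at time $t$. If $\nu_x$ is the conditional law of $Y_1$, then
\[
    \underbrace{y+U(0,\nu_x,y)}_{\text{Monge map}},\qquad
    \underbrace{U(t,\nu_x,z)}_{\text{velocity}},\qquad
    \underbrace{z-tU(t,\nu_x,z)}_{\text{inverse of the interpolation}}
\]
are the objects required. The covariate enters only through $\nu_x$, and sufficiency says that $\nu_x$ is a function of $R(x)$. No second transport problem is needed.

The second contribution concerns the converse, on which consistency rests: a reduction with zero flow-matching loss is sufficient. \citet{ZB2026} prove this twice, by slicewise inversion for Lipschitz fields and by the uniqueness theorem of \citet{AF2009} for Gaussian--Sobolev fields. We treat both cases by showing that a field with zero loss recovers the Monge displacement along a sequence of small times. Their conditions on the Gaussian divergence turn out to be unnecessary.

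The individual devices are classical. The monotonicity estimate \eqref{eq:minty} underlies the parametrisation of \citet{Minty1962} and the interpolation of \citet{McCann1997}, and \citet{ZB2026} use monotonicity for injectivity. Treating the optimal map from a fixed reference as a function of the target is the viewpoint of linearised optimal transport \citep{Wang2013}. Our averages approximate the conditional mean used in flow matching \citep{Lipman2023}. Approximation with summable errors is a standard source of jointly measurable versions; see, for example, \citet{SY1978}. Jointly measurable Monge maps in more general settings are obtained by \citet{Fontbona2010} and, through a uniformisation theorem, by \citet{Toneian2026}. Finally, \eqref{eq:sobolev} is a form of the upper-gradient inequality along test plans \citep{AGS2013}.

Section~\ref{sec:background} lists the facts taken from the literature. Sections~\ref{sec:dynamics} and~\ref{sec:factorisation} prove the main result. Section~\ref{sec:statistics} treats identification and consistency, and Section~\ref{sec:conclusion} concludes.

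\section{Background and setup}
\label{sec:background}

This section fixes notation, which largely agrees with that of \citet{ZB2026}, and states the one transport result on which the proofs depend.

\subsection{Notation and kernels}

Throughout, $\X$ and $\Y$ are separable Hilbert spaces. We write $\Pc^2(\Y)$ for the Borel probability measures with finite second moment, equipped with the Wasserstein distance $W_2$. Convergence in $W_2$ is weak convergence together with convergence of second moments \citep[Theorem~6.9]{Villani2009}.

We use two routine measurability facts. First, if $(\lambda_p)$ is a Markov kernel and $f(p,z)$ is jointly Borel, and either non-negative or $\Y$-valued and integrable, then $p\mapsto\int f(p,z)\,\lambda_p(dz)$ is Borel. In particular, a kernel with values in $\Pc^2(\Y)$ is a Borel map into $(\Pc^2(\Y),W_2)$. Second, if $f_n$ are Borel and $\Y$-valued, then so is $\operatorname{Lim}_n f_n$, defined as the limit where it exists and as zero elsewhere.

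\subsection{Optimal transport}

A measure is regular if it vanishes on every Borel set that is null for all nondegenerate Gaussian measures. We fix a regular $\rho\in\Pc^2(\Y)$ once and for all.

\begin{Proposition}[{\citealp[Theorems~6.1.4 and~6.2.10]{AGS2005}}]
\label{prop:ot}
For each $\nu\in\Pc^2(\Y)$, exactly one coupling $\gamma_\nu$ of $\rho$ and $\nu$ minimises the quadratic cost. It has the form $(\id,T_\nu)_\#\rho$ with $T_\nu\in L^2(\rho;\Y)$, and its support is monotone:
\[
    \langle a'-a,b'-b\rangle\geq0\qquad\text{for all }(a,b),(a',b')\in\supp\gamma_\nu.
\]
\end{Proposition}

\subsection{Conditional optimal transport}

For $\eta\in\Pc^2(\X)$, let $\Pc^{2,\eta}$ consist of the measures in $\Pc^2(\X\times\Y)$ with first marginal $\eta$. It carries the distance
\[
    W_2^\eta(\mu,\mu')^2\coloneqq\int W_2^2\bigl(\mu(\cdot\mid x),\mu'(\cdot\mid x)\bigr)\,\eta(dx).
\]
Fix $\mu_0=\eta\otimes\rho$ and $\mu_1\in\Pc^{2,\eta}$, and write $\nu_x\coloneqq\mu_1(\cdot\mid x)$. Here and below, a conditional law is redefined as $\rho$ on the Borel null set where its second moment is infinite. Thus $\nu_x\in\Pc^2(\Y)$ for every $x$.

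A coupling of $\mu_0$ and $\mu_1$ is triangular if its two $\X$-coordinates agree almost surely, and a map is triangular if it fixes the $\X$-coordinate. The conditional Kantorovich and Monge problems minimise the quadratic cost over triangular couplings and over triangular maps from $\mu_0$ to $\mu_1$, respectively.

\section{Monge dynamics by local averaging}
\label{sec:dynamics}

This section constructs the field $U$ and reads off the conditional Monge dynamics from it. The construction involves no covariate.

\begin{Proposition}[A field for all targets]
\label{prop:U}
The family $(\gamma_\nu)_{\nu\in\Pc^2(\Y)}$ is a Markov kernel, and there is a Borel map $U:[0,1)\times\Pc^2(\Y)\times\Y\to\Y$ such that, for every $\nu$:
\begin{enumerate}[label=\roman*)]
    \item $U(0,\nu,\cdot)=T_\nu-\id$ holds $\rho$-a.e.;
    \item $U(t,\nu,(1-t)a+tb)=b-a$ for all $t\in(0,1)$ and all $(a,b)\in\supp\gamma_\nu$.
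\end{enumerate}
\end{Proposition}

\begin{proof}
If $\nu_k\to\nu$ in $W_2$, the couplings $\gamma_{\nu_k}$ are tight because their marginals are. Any weak limit point couples $\rho$ and $\nu$, and by lower semicontinuity its cost is at most $\lim_kW_2^2(\rho,\nu_k)=W_2^2(\rho,\nu)$. It therefore equals $\gamma_\nu$. Hence $\nu\mapsto\gamma_\nu$ is weakly continuous, and so is a kernel.

For i), fix Borel maps $h_1,h_2,\ldots$ dense in $L^1(\rho;\Y)$. Let $j_n(\nu)$ be the least $j$ with
\[
    \|T_\nu-\id-h_j\|_{L^1(\rho;\Y)}=\int\|b-a-h_j(a)\|\,\gamma_\nu(da,db)<2^{-n}.
\]
The integral is Borel in $\nu$, so $j_n$ is Borel. Set $U(0,\nu,z)\coloneqq\operatorname{Lim}_nh_{j_n(\nu)}(z)$. The errors are summable, so the limit is $T_\nu(z)-z$ for $\rho$-a.e.\ $z$.

For ii), let $0<t<1$ and $C_n(t,z)\coloneqq\{(a',b'):\|(1-t)a'+tb'-z\|<1/n\}$. Define
\begin{equation}
    U(t,\nu,z)\coloneqq\operatorname*{Lim}_{n}\ \frac{1}{\gamma_\nu(C_n(t,z))}\int_{C_n(t,z)}(b'-a')\,\gamma_\nu(da',db'),
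    \label{eq:average}
\end{equation}
with $0/0=0$. Both integrals are Borel in $(t,\nu,z)$, so $U$ is Borel. If $\langle p,q\rangle\geq0$ and $m\coloneqq\min(t,1-t)$, expanding the squares gives
\begin{equation}
    \|(1-t)p+tq\|^2\geq m^2(\|p\|^2+\|q\|^2)\geq m^2\|q-p\|^2.
    \label{eq:minty}
\end{equation}
Now take $(a,b)\in\supp\gamma_\nu$ and $z=(1-t)a+tb$. The set $C_n(t,z)$ is an open neighbourhood of $(a,b)$, so it has positive mass. For any $(a',b')\in C_n(t,z)\cap\supp\gamma_\nu$, monotonicity allows us to apply \eqref{eq:minty} to $p=a'-a$ and $q=b'-b$. It shows that $b'-a'$ is within $1/(nm)$ of $b-a$. The $n$th average in \eqref{eq:average} is then also within $1/(nm)$ of $b-a$, which proves ii).
\end{proof}

Part ii) holds at every point of the support. This yields all the pointwise assertions in the following statement, which is Theorem~3.1 of \citet{ZB2026}.

\begin{Theorem}
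\label{thm:dynamics}
One can choose a Borel map $T^\star_\Y:\X\times\Y\to\Y$ and a Markov kernel $(\gamma_x^\star)$ so that, for every $x$, $\gamma_x^\star=(\id,T_\Y^\star(x,\cdot))_\#\rho$ is the unique optimal coupling of $\rho$ and $\nu_x$. With
\[
    T^\star(x,y)\coloneqq(x,T^\star_\Y(x,y)),\qquad T_t^\star\coloneqq(1-t)\id+tT^\star,\qquad\mu_t^\star\coloneqq(T_t^\star)_\#\mu_0,
\]
the following hold.
\begin{enumerate}[label=\roman*)]
    \item The conditional Kantorovich problem has the unique solution $\gamma^\star\coloneqq(\id,T^\star)_\#\mu_0$, and the conditional Monge problem has the $\mu_0$-a.e.\ unique solution $T^\star$.
    \item For any Borel $G\subseteq\X$ with $\eta(G)=1$, the sets
    \[
        S\coloneqq\{(x,a,b):(a,b)\in\supp\gamma_x^\star\},\qquad O\coloneqq\{(x,y)\in G\times\Y:(x,y,T_\Y^\star(x,y))\in S\}
    \]
    are Borel, and $\mu_0(O)=1$.
    \item For $0\leq t<1$, the map $T_t^\star$ is a bijection, with Borel inverse, from $O$ onto a Borel set $O_t$ with $\mu_t^\star(O_t)=1$.
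    \item The field $v_t^\star$, equal to $(T^\star-\id)\circ(T_t^\star)^{-1}$ on $O_t$ and to zero elsewhere, is jointly Borel on $[0,1)\times\X\times\Y$. It satisfies $v_t^\star(T_t^\star(x,y))=(0,T_\Y^\star(x,y)-y)$ at every $(x,y)\in O$.
    \item The curve $(\mu_t^\star)_{t\in[0,1]}$ is Lipschitz, hence absolutely continuous, in $(\Pc^{2,\eta},W_2^\eta)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Set
\begin{equation}
    \gamma_x^\star\coloneqq\gamma_{\nu_x},\qquad g_x(y)\coloneqq U(0,\nu_x,y),\qquad T_\Y^\star(x,y)\coloneqq y+g_x(y).
    \label{eq:map}
\end{equation}
The opening assertion follows from Propositions~\ref{prop:ot} and~\ref{prop:U}.

For i), disintegrate a triangular coupling over its common $\X$-coordinate into couplings $\pi_x$ of $\rho$ and $\nu_x$. Its cost is
\[
    \iint\|a-b\|^2\,\pi_x(da,db)\,\eta(dx)\geq\int W_2^2(\rho,\nu_x)\,\eta(dx).
\]
The right-hand side is finite, so equality holds exactly when $\pi_x=\gamma_x^\star$ for $\eta$-a.e.\ $x$, that is, for $\gamma^\star$ alone. An admissible triangular map induces a triangular coupling of the same cost, which determines the map $\mu_0$-a.e. This settles the Monge problem as well.

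For ii), $(x,a,b)\in S$ means that, for every $n$, the open ball of radius $1/n$ about $(a,b)$ has positive $\gamma_x^\star$-mass. These masses are Borel in $(x,a,b)$, so $S$ and $O$ are Borel. Each $\gamma_x^\star$ is concentrated on its support, and Fubini's theorem gives $\mu_0(O)=1$.

For iii) and iv), define the jointly Borel maps
\[
    w_t(x,z)\coloneqq(0,U(t,\nu_x,z)),\qquad L_t\coloneqq\id-tw_t.
\]
On $O$ we have $w_t\circ T_t^\star=T^\star-\id$, by \eqref{eq:map} when $t=0$ and by Proposition~\ref{prop:U}\,ii) when $t>0$. Hence $L_t\circ T_t^\star=\id$ on $O$. Thus $T_t^\star$ is injective on $O$, its inverse is the restriction of $L_t$, and
\[
    \xi\in O_t\quad\Longleftrightarrow\quad L_t(\xi)\in O\ \text{ and }\ T_t^\star(L_t(\xi))=\xi.
\]
This condition is Borel in $(t,\xi)$, and $\mu_t^\star(O_t)\geq\mu_0(O)=1$. Finally,
\begin{equation}
    v_t^\star(x,z)=\mathbf{1}_{O_t}(x,z)\,\bigl(0,U(t,\nu_x,z)\bigr),
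    \label{eq:velocity}
\end{equation}
which gives iv).

For v), the measure $\mu_t^\star\in\Pc^{2,\eta}$ has conditional laws $\mu_t^x\coloneqq(\id+tg_x)_\#\rho$. The coupling $(\id+sg_x,\id+tg_x)_\#\rho$ gives $W_2(\mu_s^x,\mu_t^x)\leq|t-s|\,W_2(\rho,\nu_x)$. Square and integrate against $\eta$.
\end{proof}

\section{Factorisation through a sufficient representation}
\label{sec:factorisation}

In \eqref{eq:map} and \eqref{eq:velocity}, the covariate appears, up to null sets, only through $\nu_x$. This section draws the consequence, which contains Propositions~4.3 and~4.4 of \citet{ZB2026}.

\begin{Theorem}[SDR-COT factorisation]
\label{thm:factorisation}
Let $(X,Y_1)\sim\mu_1$, and suppose that $Y_1\indep X\mid\mathcal{G}$ for some $\mathcal{G}\subseteq\sigma(X)$. Let $R:\X\to\mathbb{R}^d$ be a Borel map such that $\sigma(R(X))$ and $\mathcal{G}$ have the same completion. Then there are Borel maps $G_\Y^\star:\mathbb{R}^d\times\Y\to\Y$ and $u_\Y^\star:[0,1)\times\mathbb{R}^d\times\Y\to\Y$ with
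\begin{align*}
    T_\Y^\star(x,y)&=G_\Y^\star(R(x),y)&&\text{$\mu_0$-a.e.},\\
    v_t^\star(x,z)&=(0,u_\Y^\star(t,R(x),z))&&\text{$\mu_t^\star$-a.e., for every }t\in[0,1).
\end{align*}
In particular, $\partial_tT_t^\star(x,y)=(0,G_\Y^\star(R(x),y)-y)$ holds $\mu_0$-a.e.
\end{Theorem}

\begin{proof}
Let $\kappa_s\in\Pc^2(\Y)$ be the conditional law of $Y_1$ given $R(X)=s$. Completion does not change conditional probabilities, so for each Borel $C\subseteq\Y$,
\[
    \nu_X(C)=\mathbb{P}(Y_1\in C\mid X)=\mathbb{P}(Y_1\in C\mid\mathcal{G})=\mathbb{P}(Y_1\in C\mid R(X))=\kappa_{R(X)}(C)\qquad\text{a.s.}
\]
Letting $C$ range over a countable generating $\pi$-system gives $\nu_x=\kappa_{R(x)}$ for $\eta$-a.e.\ $x$. Substitute this in \eqref{eq:map} and \eqref{eq:velocity}, and take
\[
    u_\Y^\star(t,s,z)\coloneqq U(t,\kappa_s,z),\qquad G_\Y^\star(s,y)\coloneqq y+U(0,\kappa_s,y).\qedhere
\]
\end{proof}

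Changing $T^\star$ on a $\mu_0$-null set leaves $\mu_t^\star$ unchanged, and $v_t^\star\circ T_t^\star=T^\star-\id$ determines $v_t^\star$ up to $\mu_t^\star$-null sets. The conclusion therefore holds for every Borel representative. The proof does not require $R$ to be bounded, and it gives the velocity identity at every time $t<1$.

\section{Statistical properties of linear reductions}
\label{sec:statistics}

We now pass from zero loss back to sufficiency. A particle that starts at $y$ has moved only by $tg_x(y)$ at time $t$. For small $t$, a field that predicts $g_x(y)$ from the current position therefore nearly predicts it from $y$.

\subsection{Linear set-up}

Let $(X,Y_0)\sim\mu_0$, and put $V\coloneqq g_X(Y_0)$ and $Y_t\coloneqq Y_0+tV$, so that $(X,Y_1)\sim\mu_1$. Let $\St$ be the set of linear isometries $B:\mathbb{R}^d\to\X$, and set $d_{\mathrm{pr}}(B,B_0)\coloneqq\|BB^*-B_0B_0^*\|_{\mathrm{HS}}/\sqrt{2d}$. Fix $\tau\in(0,1)$ and $T_\tau\coloneqq1-\tau$. The loss of a Borel field $u:[0,T_\tau]\times\mathbb{R}^d\times\Y\to\Y$ is
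\[
    Q(B,u)\coloneqq\int_0^{T_\tau}\mathbb{E}\bigl[\|V-u(t,B^*X,Y_t)\|^2\bigr]\,dt.
\]

Suppose for the moment that $\rho$ is a centred nondegenerate Gaussian measure, with covariance eigenpairs $(\lambda_j,e_j)$. Its Cameron--Martin space $\Hr$ is the set where the Borel function $\|y\|_{\Hr}^2\coloneqq\sum_j\langle y,e_j\rangle^2/\lambda_j$ is finite, and $\|y\|\leq c_\rho\|y\|_{\Hr}$ for a constant $c_\rho$. A cylindrical field is a finite sum of terms $\psi(\langle y,e_1\rangle,\ldots,\langle y,e_k\rangle)h$ with $\psi\in C_b^\infty$ and $h\in\Hr$. Its derivative along $\Hr$ is a Hilbert--Schmidt operator $D_\rho w(y)$ on $\Hr$. For $1<q<\infty$, the space $W_\rho^{1,q}$ is the closure of the cylindrical fields in the norm $\|w\|_q+\|D_\rho w\|_q$. These are the $L^q(\rho)$ norms of $\|w\|_{\Hr}$ and $\|D_\rho w\|_{\mathrm{HS}}$. Write $q'=q/(q-1)$.

\begin{Assumption}[Regularity of the pair $(B,u)$]
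\label{ass:regular}
One of the following holds, where $u_t\coloneqq u(t,B^*x,\cdot)$.
\begin{enumerate}
    \item[(L)] For $\eta$-a.e.\ $x$, there is $\ell_x<\infty$ such that every $u_t$ is $\ell_x$-Lipschitz.
    \item[(S)] The source $\rho$ is a centred nondegenerate Gaussian measure. For $\eta$-a.e.\ $x$, there is $K_x<\infty$ such that, for a.e.\ $t\in(0,T_\tau)$,
    \[
        u_t\in W_\rho^{1,q},\qquad\mu_t^x\ll\rho,\qquad\|d\mu_t^x/d\rho\|_{L^{q'}(\rho)}\leq K_x,
    \]
    and $\int_0^{T_\tau}\|D_\rho u_t\|_q\,dt<\infty$.
\end{enumerate}
\end{Assumption}

Condition (L) is the hypothesis of Lemma~6.1 of \citet{ZB2026}. Condition (S) follows from the hypotheses of their Lemma~6.2, which require an $L^r$ density bound with $r\geq q'$ and, in addition, bounds on the field and on its Gaussian divergence.

\subsection{Identification and consistency}

The next lemma covers both cases.

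\begin{Lemma}[Zero loss implies sufficiency]
\label{lem:zero}
If $(B,u)$ satisfies Assumption~\ref{ass:regular} and $Q(B,u)=0$, then $Y_1\indep X\mid B^*X$.
\end{Lemma}

\begin{proof}
By Fubini's theorem, for $\eta$-a.e.\ $x$ and a.e.\ $t$,
\begin{equation}
    g_x(y)=u_t(y+tg_x(y))\qquad\text{for $\rho$-a.e.\ }y.
    \label{eq:path}
\end{equation}
Put $\Delta_x(t)\coloneqq\int1\wedge\|g_x-u_t\|\,d\rho$. We claim that, for $\eta$-a.e.\ $x$,
\begin{equation}
    \frac1\varepsilon\int_0^\varepsilon\Delta_x(t)\,dt\longrightarrow0\qquad\text{as }\varepsilon\downarrow0.
    \label{eq:claim}
\end{equation}
Under (L) this is immediate, because \eqref{eq:path} gives $\Delta_x(t)\leq t\ell_x\int\|g_x\|\,d\rho$ for a.e.\ $t$.

Under (S), for a.e.\ $t$ the field $u_t$ is $\Hr$-valued $\rho$-a.e., hence $\mu_t^x$-a.e. By \eqref{eq:path}, the sets $A_M\coloneqq\{\|g_x\|_{\Hr}\leq M\}$ therefore satisfy $\rho(A_M)\to1$. For a cylindrical field $w$, the fundamental theorem of calculus along $r\mapsto y+rg_x(y)$ and H\"older's inequality give
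\begin{equation}
    \int_{A_M}\|w(y+tg_x(y))-w(y)\|_{\Hr}\,\rho(dy)
    \leq M\int_0^t\!\!\int\|D_\rho w\|_{\mathrm{HS}}\,d\mu_r^x\,dr
    \leq MK_x\,t\,\|D_\rho w\|_q.
    \label{eq:sobolev}
\end{equation}
At any time $t$ where the density bound holds, replacing $w$ by $w'$ changes the left-hand side by at most $(K_x+1)\|w-w'\|_q$. The inequality between the outer terms thus extends to all $w\in W_\rho^{1,q}$. Taking $w=u_t$ and using \eqref{eq:path}, we obtain, for a.e.\ $t$,
\[
    \Delta_x(t)\leq\rho(A_M^c)+c_\rho MK_x\,t\,\|D_\rho u_t\|_q.
\]
The average in \eqref{eq:claim} is consequently at most $\rho(A_M^c)+c_\rho MK_x\int_0^\varepsilon\|D_\rho u_t\|_q\,dt$. Letting $\varepsilon\downarrow0$ and then $M\to\infty$ proves the claim.

Integrate \eqref{eq:claim} against $\eta$. By bounded convergence, there are times $t_n$ with
\[
    \mathbb{E}\bigl[1\wedge\|V-u(t_n,B^*X,Y_0)\|\bigr]=\int\Delta_x(t_n)\,\eta(dx)\leq2^{-n}.
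\]
Hence $Y_1=H(B^*X,Y_0)$ a.s., where $H(s,y)\coloneqq y+\operatorname{Lim}_nu(t_n,s,y)$ is Borel. Since $Y_0$ is independent of $X$, the conditional law of $Y_1$ given $X$ is $H(B^*X,\cdot)_\#\rho$, which depends on $B^*X$ alone.
\end{proof}

The last sentence of this proof follows the Euclidean argument of \citet{ZB2026}. The step from identification to consistency is the usual one for approximate minimisers, as in their paper, and we include it for completeness.

\begin{Theorem}[Consistency]
\label{thm:consistency}
Let $\X$ be finite-dimensional. Suppose that $B_0\in\St$ spans the central subspace, meaning that $B_0^*X$ is sufficient and $\ran B_0$ lies in the span of every sufficient linear reduction. Let $(u^\theta)$ be Borel fields indexed by a compact metric space $\Theta$, and assume that:
\begin{enumerate}[label=\roman*)]
    \item every pair $(B,u^\theta)$ satisfies Assumption~\ref{ass:regular};
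    \item $Q(B,\theta)\coloneqq Q(B,u^\theta)$ is lower semicontinuous, and $Q(B_0,\theta_0)=0$ for some $\theta_0$;
    \item the empirical criteria $\widehat Q_n$ satisfy $e_n\coloneqq\sup_{B,\theta}|\widehat Q_n-Q|\xrightarrow{p}0$.
\end{enumerate}
If $\widehat Q_n(\widehat B_n,\widehat\theta_n)\leq\inf\widehat Q_n+r_n$ with $r_n\xrightarrow{p}0$, then $d_{\mathrm{pr}}(\widehat B_n,B_0)\xrightarrow{p}0$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:zero}, $Q(B,\theta)=0$ forces $\ran B\supseteq\ran B_0$, and the two spaces have the same dimension. For $\delta>0$, the lower semicontinuous function $Q$ thus has no zero on the compact set $\{(B,\theta):d_{\mathrm{pr}}(B,B_0)\geq\delta\}$, and is bounded below there by some $c_\delta>0$. Comparison with $(B_0,\theta_0)$ gives $Q(\widehat B_n,\widehat\theta_n)\leq2e_n+r_n$. Therefore
\[
    \mathbb{P}\bigl(d_{\mathrm{pr}}(\widehat B_n,B_0)\geq\delta\bigr)\leq\mathbb{P}(2e_n+r_n\geq c_\delta)\longrightarrow0.\qedhere
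\]
\end{proof}

Under (L), this gives Theorem~6.1 of \citet{ZB2026}. Under (S), with the projection of a functional covariate onto a fixed finite-dimensional subspace in the role of $X$, it gives their Theorem~6.2.

\section{Conclusion}
\label{sec:conclusion}

The conditional Monge map, its velocity and the inverse of its interpolation are all values of one Borel function of the conditional response law. That function is built from ordinary optimal transport by approximation and averaging, and the factorisation theorem is a substitution into it. In the other direction, zero loss identifies the Monge displacement at small times without any continuity equation.

We have not revisited the remaining results of \citet{ZB2026}, and none of them is used above. Their truncated Benamou--Brenier corollary is deduced from the statement of Theorem~\ref{thm:dynamics}, so it is unaffected. Their growing-projection theorem assumes uniform separation and does not rely on an identification lemma. The convergence of relaxed empirical couplings and the Caffarelli bound on the true velocity are separate results.

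\end{document}
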